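\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CCC}{Constrained Correlation Clustering}
\newcommand{\XC}{\mathcal{C}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Constrained Correlation Clustering:\\ Below Factor Two via Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CCC{} asks for a partition of a complete signed graph that obeys given must-link and cannot-link constraints and disagrees with as few signs as possible. Azizeddin, Kipouridis and Varma approximated it within slightly less than $\frac{16}{7}$, and Cao and Xu then reached $2+\eps$. The problem is at least as hard as Vertex Cover, so the Unique Games Conjecture excludes every constant factor below $2$.

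We give a reduction in the opposite direction: a $(2-\eta)$-approximation for Vertex Cover yields a $(2-\Omega(\eta))$-approximation for \CCC{}. This gives a randomized polynomial-time algorithm with factor $2-\Omega(1/\sqrt{\log n})$. To our knowledge, no factor below $2$ was available even for the special case of Cluster Deletion. An asymptotically larger saving would carry over to Vertex Cover.

When every must-link component has cannot-link constraints to at most $\Delta$ others, we obtain the factor $2-(2-o_\Delta(1))\frac{\ln\ln\Delta}{\ln\Delta}$. Under the Unique Games Conjecture this is optimal, including the coefficient $2$ of the second term.
\end{abstract}

\section{Introduction}

Many clustering tasks start from pairwise judgments of which objects are alike. Correlation Clustering, due to Bansal, Blum and Chawla~\cite{BBC}, records these judgments as plus and minus labels on the edges of a complete graph. A partition of the nodes pays one unit for each plus edge that it separates and for each minus edge that it keeps together. The task is to find a cheapest partition, with any number of parts.

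Some judgments are certain and may not be overruled. Van Zuylen and Williamson~\cite{vZW} modeled them in \emph{\CCC{}}, where specified must-link pairs have to share a cluster and specified cannot-link pairs have to be separated. If the cannot-link pairs are exactly the minus edges and there are no must-link pairs, one obtains \emph{Cluster Deletion}.

Every cluster has to be an independent set of the cannot-link graph, and for this reason the problem contains Vertex Cover. Vertex Cover can be approximated within a factor strictly below $2$, with a saving that depends on the size or the degree of the graph. We show that the clustering problem admits the same savings, up to a constant factor in general and up to a factor $1+o(1)$ in bounded degree.

\subsection{Previous Results}

Without hard constraints, rounding the standard LP gave the factors $4$~\cite{CGW}, $2.5$~\cite{ACN} and $2.06$~\cite{CMSY}. Stronger relaxations led to $1.994+\eps$~\cite{CLN}, $1.73+\eps$~\cite{CLLN} and $1.485+\eps$~\cite{clusterLP}. Recent preprints reach $1.3865+\eps$~\cite{GS} and slightly less than $\frac43$~\cite{AK}.

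With hard constraints, the factor $3$ of~\cite{vZW} stood for a long time, and later work made the algorithms faster~\cite{FKKT,Veldt}. Azizeddin, Kipouridis and Varma~\cite{AKV} lowered the factor to a constant just below $\frac{16}{7}$ and conjectured that $2$ is the right answer. Cao and Xu~\cite{CXrep} then gave a randomized $(2+\eps)$-approximation with running time $(n/\eps)^{O(1/\eps^2)}$. For Cluster Deletion, Veldt, Gleich and Wirth~\cite{VGW} achieve the factor $2$.

Factors below $2$ are known for restricted inputs. Kalavas, Kipouridis and Varma~\cite{KKV} round the constrained version of the cluster LP within $1.92$. This applies when clusters have bounded size~\cite{CXdel}, and when the only constraints form a single cannot-link clique~\cite{GS}. Instances without cannot-link pairs reduce to the unconstrained problem~\cite{CXrep}.

A reduction from Vertex Cover to Cluster Deletion was found independently in~\cite{AKV,CXdel,Adriaens}. By~\cite{KR}, it rules out every constant factor below $2$ under the Unique Games Conjecture (UGC)~\cite{Khot}.\footnote{A proof of the conjecture has been announced~\cite{UGT}. We keep it as a hypothesis, and only our lower bound uses it.}

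\subsection{Our Contribution and Techniques}

\paragraph{Approximation beyond $2$.}
Our main result holds for arbitrary satisfiable constraints.

\begin{theorem}\label{thm:main}
There are a constant $c>0$ and a randomized polynomial-time algorithm that, with high probability, approximates \CCC{} on $n$ nodes within a factor $2-c/\sqrt{\log n}$.
\end{theorem}

The saving has the same order as in the Vertex Cover algorithm of Karakostas~\cite{Kar}. We use that algorithm as a black box, and it is our only source of randomness here. In the next statement, the \emph{hostile graph} consists of the cannot-link pairs, including those implied through must-links.

\begin{theorem}\label{thm:vc}
Let $\eta\in(0,1]$. Suppose that a subroutine approximates Vertex Cover within $2-\eta$ on every induced subgraph of the hostile graph. Then a deterministic algorithm approximates \CCC{} within $2-2^{-22}\eta$, using polynomially many calls and $2^{O(1/\eta^2)}n^{O(1)}$ additional time.
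\end{theorem}

For example, Vertex Cover is polynomial-time solvable on perfect graphs~\cite{GLS}. We therefore get a constant factor below $2$ if the hostile graph is bipartite or a disjoint union of cliques. With no subroutine at all, our method gives a deterministic $(2+\eps)$-approximation in time $2^{O(1/\eps^2)}n^{O(1)}$ for every instance.

\paragraph{A sharp threshold in bounded degree.}
The \emph{hostile degree} of an instance is the largest number of must-link components to which a single component is joined by cannot-link pairs. Without must-links, it is the maximum degree of the cannot-link graph. The plus and minus labels remain arbitrary.

\begin{theorem}\label{thm:degree}
For every $\zeta>0$ and every sufficiently large constant $\Delta$, instances of hostile degree at most $\Delta$ admit a randomized polynomial-time approximation with factor
\[
2-(2-\zeta)\frac{\ln\ln\Delta}{\ln\Delta}.
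\]
Assuming the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, they admit none with factor $2-(2+\zeta)\frac{\ln\ln\Delta}{\ln\Delta}$.
\end{theorem}

This is the threshold of Vertex Cover in graphs of degree $\Delta$, determined by Halperin~\cite{Halperin} and by Austrin, Khot and Safra~\cite{AKS}. Our contribution is the algorithm. The lower bound follows by combining~\cite{AKS} with the reduction of~\cite{AKV}.

\paragraph{Two roundings.}
We work with a fractional solution $y$, where $y_{uv}$ is the extent to which $u$ and $v$ share a cluster. Each of our two roundings either succeeds or finds a hyperplane that separates $y$ from all feasible clusterings. The ellipsoid method turns this into an algorithm.

The first rounding replaces the cannot-link constraints by soft weights. A plus edge $e$ gets weight $g(y_e)$, where $g$ is nondecreasing and $g(1-y)=-g(y)$. If $v$ and $v'$ may not share a cluster, then $y_{uv}+y_{uv'}\le1$ for every $u$, so the weights of $uv$ and $uv'$ sum to at most zero. Hence one of $v,v'$ can leave a common cluster without any loss of weight. We may thus optimize the weight while ignoring cannot-link constraints, and repair the result for free. This rounding has ratio about $2$ on plus edges with $y_e$ near $\frac12$ or near $1$, and a better ratio on all other edges.

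The second rounding is designed for those two kinds of edges, and it may overpay by a constant factor elsewhere. It groups nodes with $y_{uv}$ near $1$ into atoms. It then attaches to an atom a large independent set taken from the nodes with $y$-value about $\frac12$ or more. Vertex Cover enters only at this step. A fixed convex combination of the two guarantees is below $2$ on every edge.

\paragraph{Comparison with earlier techniques.}
Several ingredients are adapted from other work.
\begin{itemize}
\item \emph{Cluster-based rounding.} The target $y/(2-y)$ of the first rounding is the probability that Kleinberg--Tardos rounding~\cite{KT} keeps a pair together, as in~\cite{CLLN,clusterLP}. Cao and Xu~\cite{CXrep} also form candidate sets and then split them to satisfy the cannot-link constraints. They sample from a lifted LP and split along metric balls, whereas we split according to the weights $g$.
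\item \emph{Localization.} Garc\'ia-Soriano and Schohn~\cite{GS} find a good cluster by confining it to a small universe and solving a dense quadratic problem there. Their Remark~3.1 observes that such a search can replace cluster-based rounding. We follow this plan. Their running time $2^{\mathrm{poly}(1/\eps)}n^{O(1)}$ is not enough for us, because the error $\eps$ must be smaller than the saving $1/\sqrt{\log n}$. We need the exponent $O(1/\eps^2)$. We obtain it from a weighted localization whose loss does not depend on $\eps$, together with enumeration over a top eigenspace in the spirit of~\cite{Vavasis,Kolla,ABS}.
\item \emph{Separate treatment of tight cases.} For the unconstrained problem, Azizeddin and Kipouridis~\cite{AK} likewise pair a rounding that is tight near half-integral points with a second one aimed at those points. Their second rounding uses an SDP on edge signs and differs from ours.
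\end{itemize}

\paragraph{Summing up.}
\CCC{}, Cluster Deletion and Vertex Cover allow the same saving below $2$, up to a constant factor and a polynomial change in the instance size. We have not optimized the constants. In Theorem~\ref{thm:main}, $c$ is very small and the degree of the polynomial is very large.

\subsection{Related Work}
Using a rounding procedure as a separation oracle is the round-or-cut method; see~\cite{CFLP}, and~\cite{CLLN} for an application to Correlation Clustering. The star inequalities below are special $2$-partition inequalities of Gr\"otschel and Wakabayashi~\cite{GW}. For bounded degree we use the Gaussian threshold rounding of Karger, Motwani and Sudan~\cite{KMS}, which also underlies~\cite{Halperin}.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:hard} records the lower bounds. Section~\ref{sec:frame} states the guarantees of the two roundings and combines them. Sections~\ref{sec:first} and~\ref{sec:second} prove these guarantees. Section~\ref{sec:beyond} derives the three theorems above. Appendix~\ref{app:quad} contains the quadratic optimization routine.

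\section{Preliminaries}\label{sec:prelim}

Let $n=|V|\ge2$, and write $uv$ for the pair $\{u,v\}$.

\begin{definition}[\CCC{}]
An instance consists of a partition $E^+\uplus E^-$ of $\binom V2$, a set $F$ of friendly (must-link) pairs, and a set $H$ of hostile (cannot-link) pairs. A partition $\XC$ of $V$ is \emph{feasible} if it separates no pair of $F$ and every pair of $H$. Its cost, $\cost(\XC)$, is the number of separated pairs of $E^+$ plus the number of unseparated pairs of $E^-$. The least cost of a feasible clustering is $\OPT$.
\end{definition}

We assume that a feasible clustering exists. The connected components of $(V,F)$ are the \emph{supernodes}. As in~\cite{vZW,AKV}, we add to $F$ all pairs inside a supernode. If two supernodes are joined by a hostile pair, we add all pairs between them to $H$. We also relabel edges so that $F\subseteq E^+$ and $H\subseteq E^-$. These steps preserve feasibility and lower all feasible costs by the same amount, so approximation guarantees transfer to the original instance.

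A set of nodes is \emph{closed} if it is a union of supernodes. It is \emph{independent} if it contains no edge of the hostile graph $(V,H)$. Thus a clustering is feasible exactly when all its clusters are closed and independent. For a function $m$ on nodes, let $m(S)=\sum_{v\in S}m_v$. Numerical parameters are rational, and polynomial factors in their encoding lengths are omitted from running times.

\paragraph{Fractional solutions.}
For $y\in[0,1]^{\binom V2}$, put $y_{vv}=1$, $x_{uv}=1-y_{uv}$, and
\[
\lp_e=\begin{cases}x_e&e\in E^+,\\ y_e&e\in E^-,\end{cases}
\qquad \lp(y)=\sum_e\lp_e .
\]
Let $\chi^{\XC}$ be the indicator vector of the pairs that $\XC$ keeps together. Then $\lp(\chi^\XC)=\cost(\XC)$. We call a rational $y\in[0,1]^{\binom V2}$ \emph{admissible} if it equals $1$ on $F$, equals $0$ on $H$, and satisfies the \emph{star inequalities}
\begin{equation}\label{eq:star}
\sum_{i=1}^r y_{uv_i}\le 1+\sum_{1\le i<j\le r}y_{v_iv_j}
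\qquad(r\le 6)
\end{equation}
for all nodes $u,v_1,\dots,v_r$, not necessarily distinct. Every feasible clustering is admissible, since $k\le1+\binom k2$ for every integer $k\ge0$. The case $r=2$ is the triangle inequality for $x$. In particular, $y_{uv}$ depends only on the supernodes of $u$ and $v$.

A \emph{refutation} of $y$ is a rational vector $h$ such that $\langle h,y\rangle>\langle h,\chi^\XC\rangle$ for every feasible $\XC$.

\paragraph{Parameters and rounding functions.}
Given $\gamma\in(0,2^{-23}]$, set
\[
\alpha=\frac{2}{1+2\gamma},\qquad \beta=2^{20}\gamma,\qquad \kappa=\frac{\beta}{128},\qquad \mu=2^{-11},\qquad K=\frac{3\alpha}{1-\mu}.
\]
Then $2-4\gamma\le\alpha\le2-3\gamma$, $\beta\le\frac18$, $\mu\kappa=4\gamma$ and $K\ge5$. Define on $[0,1]$ the functions
\[
P(y)=\frac{y}{2-y},\qquad
g\bigl(\tfrac12+s\bigr)=\operatorname{sgn}(s)\cdot\min\bigl\{1,\;K\max\{|s|-\gamma,0\}\bigr\}.
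\]
The function $g$ is nondecreasing, takes values in $[-1,1]$, satisfies $g(1-y)=-g(y)$, and equals $-1$ on $[0,\frac15]$.

\paragraph{Quadratic optimization.}
The following lemma is proved in Appendix~\ref{app:quad}. Its error is proportional to a weighted distance from a reference set $Z$.

\begin{lemma}\label{lem:quad}
Let $Z\subseteq U$ be closed sets, and let $m_v\in[1,n]$ satisfy $\sum_{v\in U}1/m_v\le375$. Let $f(z)=z^{\mathsf T}Qz+\langle l,z\rangle$ for $z\in\mathbb R^U$, where $Q$ is symmetric, $|Q_{uv}|\le2$, and $Q_{uv}=0$ whenever $u,v$ lie in the same supernode (including $u=v$). For $\delta\in(0,1]$, a deterministic algorithm finds in time $2^{O(1/\delta^2)}n^{O(1)}$ a closed set $S'\subseteq U$ such that
\[
f(\one_{S'})\ge f(\one_S)-\delta\, m(S\sd Z)\qquad\text{for every closed }S\subseteq U.
\]
\end{lemma}

\section{Hardness of Approximation}\label{sec:hard}

We recall the reduction of~\cite{AKV}, because we need its additive loss and its effect on the degree.

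\begin{lemma}\label{lem:hard}
Let $G$ be a graph with $n$ vertices and maximum degree $\Delta\ge1$. One can construct a Cluster Deletion instance with $n^3+n$ nodes and hostile degree $\Delta$ such that, for $\rho\le2$, any $\rho$-approximate clustering yields a $(\rho+\frac1n)$-approximate vertex cover of $G$. Both steps take polynomial time.
\end{lemma}
\begin{proof}
Add $n^3$ new nodes, and let $H=E^-=E(G)$ and $F=\emptyset$. Let $\tau\ge1$ be the size of a minimum vertex cover. Making its vertices singletons and putting all other nodes in one cluster costs at most $\tau n^3+\binom n2$.

In a feasible clustering of cost $X$, some new node is separated from at most $X/n^3$ vertices of $G$. These vertices cover $G$, since the others share a cluster. A $\rho$-approximate clustering therefore gives a cover of size at most $\rho(\tau+\frac1{2n})\le(\rho+\frac1n)\tau$.
\end{proof}

Austrin, Khot and Safra~\cite{AKS} prove that Vertex Cover in graphs of degree $\Delta$ is Unique Games-hard to approximate within $2-(2+o_\Delta(1))\frac{\ln\ln\Delta}{\ln\Delta}$. For fixed $\Delta$ and $\zeta$, the loss $\frac1n$ is negligible, as graphs of bounded size can be solved exactly. This proves the lower bound in Theorem~\ref{thm:degree}.

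\section{Algorithmic Framework}\label{sec:frame}

All that we need from a Vertex Cover algorithm is captured by the next definition.

\begin{definition}\label{def:oracle}
A \emph{$\gamma$-oracle} receives a nonempty closed set $N$ and returns one of the following:
\begin{itemize}
\item an independent set $I\subseteq N$ with $|I|\ge\beta|N|$;
\item nonnegative rational weights $\omega$ on $N$, of polynomial encoding length, such that every closed independent set $I\subseteq N$ has $\omega(I)<(\frac12-\gamma)\,\omega(N)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:reduction}
Let $\gamma\in(0,2^{-23}]$ and $\eps\in(0,1]$. A deterministic algorithm finds a feasible clustering of cost at most $(\alpha+4\eps)\OPT$, using polynomially many calls to a $\gamma$-oracle and $2^{O(1/\eps^2)}n^{O(1)}$ additional time.
\end{theorem}

The two roundings charge the following amounts to an edge $e$:
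\[
c^{(1)}_e=\begin{cases}1-g(y_e)P(y_e)&e\in E^+,\\ P(y_e)&e\in E^-,\end{cases}
\qquad
c^{(2)}_e=\begin{cases}
0&e\in E^+,\ x_e\le\frac1{40},\\
2&e\in E^+,\ \frac1{40}<x_e\le\frac1{20},\\
1-\kappa&e\in E^+,\ \frac1{20}<x_e\le\frac12+\gamma,\\
1&e\in E^+,\ x_e>\frac12+\gamma,\\
40y_e&e\in E^-.
\end{cases}
\]

\begin{lemma}[First rounding]\label{lem:first}
Given an admissible $y$, one can find in deterministic time $2^{O(1/\eps^2)}n^{O(1)}$ either a refutation of $y$ or a feasible clustering of cost at most $\sum_ec^{(1)}_e+4\eps\,\lp(y)$.
\end{lemma}

\begin{lemma}[Second rounding]\label{lem:second}
Given an admissible $y$, one can find in deterministic polynomial time, with at most $n$ calls to a $\gamma$-oracle, either a refutation of $y$ or a feasible clustering of cost at most $\sum_ec^{(2)}_e$.
\end{lemma}

These are proved in the next two sections. We first check that they fit together.

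\begin{lemma}\label{lem:mix}
Every edge satisfies $(1-\mu)c^{(1)}_e+\mu c^{(2)}_e\le\alpha\,\lp_e$.
\end{lemma}
\begin{proof}
Denote the left-hand side by $c$ and drop the subscript $e$. For a minus edge, $P(y)\le y$ gives $c\le(1+40\mu)y\le\alpha y$. For a plus edge, write $y=\frac12+s$. Since $\alpha(\frac12+\gamma)=1$, we have $\alpha x=1-\alpha(s+\gamma)$. There are three cases.
\begin{enumerate}
\item[(i)] $s<-\gamma$. Here $c^{(2)}=1$, $P(y)\le\frac13$ and $|g(y)|\le K(-s-\gamma)$. Hence
\[
c\le1+(1-\mu)\tfrac K3(-s-\gamma)=\alpha x.
\]
\item[(ii)] $s\ge-\gamma$ and $g(y)<1$. Then $s<\gamma+1/K<\frac14$, so $c^{(2)}=1-\kappa$. Moreover, $(1-\mu)g(y)P(y)\ge\alpha(s-\gamma)$. Indeed, $g(y)=0$ if $s\le\gamma$, and otherwise $g(y)=K(s-\gamma)$ and $P(y)\ge\frac13$. Using $\mu\kappa=4\gamma\ge2\alpha\gamma$, we get
\[
c\le1-\alpha(s-\gamma)-\mu\kappa\le\alpha x.
\]
\item[(iii)] $g(y)=1$. Now $c^{(1)}=2x/(1+x)$. If $x\le\frac1{40}$, then $c\le2(1-\mu)x\le\alpha x$. Otherwise $c^{(2)}\le2\le80x$, and so
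\[
c\le\bigl(\tfrac{80}{41}+80\mu\bigr)x\le1.991x\le\alpha x.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
For $k=0,\dots,\binom n2$, let $\mathcal Q_k$ be the convex hull of the vectors $\chi^\XC$ of feasible clusterings of cost at most $k$. As a $0/1$ polytope, it is described by inequalities that each have polynomial encoding length. For such a polytope, the ellipsoid method finds a point or reports emptiness in oracle-polynomial time, given a strong separation oracle~\cite[Theorem~6.4.1]{GLS}.

We run this method on each $\mathcal Q_k$ and answer a query $y$ as follows. If $y$ is not admissible or $\lp(y)>k$, we return a violated inequality. Otherwise we run both roundings. If either gives a refutation, we return it. If both give clusterings, we record the cheaper one and end the run. By Lemma~\ref{lem:mix}, its cost is at most
\[
(1-\mu)\Bigl(\sum_ec^{(1)}_e+4\eps\,\lp(y)\Bigr)+\mu\sum_ec^{(2)}_e\le(\alpha+4\eps)\,\lp(y)\le(\alpha+4\eps)k.
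\]
The refutations constructed below have encoding length polynomial in that of the query.

The run with $k=\OPT$ records a clustering. Otherwise, all its queries would be answered by separating hyperplanes. These answers would be equally valid for the empty polytope, so the method would report that $\mathcal Q_{\OPT}$ is empty, which is false. We output the cheapest recorded clustering.
\end{proof}

\section{The First Rounding}\label{sec:first}

Fix an admissible $y$. Give each pair a \emph{weight} $w_e$ and a \emph{target} $t_e$:
\[
w_e=\begin{cases}g(y_e)&e\in E^+\setminus F,\\ 0&e\in F,\\ -1&e\in E^-,\end{cases}
\qquad
t_e=\frac{y_ew_e-4\eps x_ey_e}{2-y_e}.
\]
Note that $|t_e|\le2$, that $t_e=0$ on $F$, and that $w_e\le g(y_e)$ for every $e$. Let $W(\XC)$ be the total weight of the pairs that $\XC$ keeps together. Our goal is a feasible clustering with $W(\XC)\ge\sum_et_e$.

\subsection{Repairing Hostile Pairs}

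\begin{lemma}\label{lem:repair}
Any partition of $V$ into closed sets can be refined in polynomial time to a feasible clustering, without decreasing $W$.
\end{lemma}
\begin{proof}
Suppose that a cluster $C$ contains hostile supernodes $X\ni v$ and $X'\ni v'$. By~\eqref{eq:star}, every node $u$ has $y_{uv}+y_{uv'}\le1$. Hence $g(y_{uv})\le g(1-y_{uv'})=-g(y_{uv'})$. Write $w(A,B)$ for the total weight between disjoint sets $A$ and $B$. Pairs between $X$ and $X'$ have weight $-1$, so
\[
\frac{w(X,C\setminus X)}{|X|}+\frac{w(X',C\setminus X')}{|X'|}
\le-|X'|-|X|+\sum_{u\in C\setminus(X\cup X')}\bigl(g(y_{uv})+g(y_{uv'})\bigr)<0.
\]
Thus making one of $X,X'$ a separate cluster increases $W$. After fewer than $n$ such splits, the clustering is feasible.
\end{proof}

\subsection{Finding One Cluster}

Let $R$ be the nonempty closed set of nodes that are still unclustered. In this subsection, all pairs lie in $R$. For a closed set $S\subseteq R$, define
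\[
\Psi(S)=\sum_{e\subseteq S}w_e-\sum_{e\cap S\neq\emptyset}t_e,
\qquad
D(S)=2\sum_{e\subseteq S}x_e+\sum_{|e\cap S|=1}y_e,
\qquad
\Psi_\eps(S)=\Psi(S)-\eps D(S).
\]
We look for a nonempty $S$ with $\Psi(S)\ge0$. The quantity $D(S)$ measures how far $y$ is from having $S$ as a cluster. We will refute $y$ unless some $S$ has $\Psi_\eps(S)\ge0$, and in that case the margin $\eps D(S)$ pays for an approximate search.

Call a nonempty closed set $S\subseteq R$ \emph{cohesive} if $\sum_{u\in S}y_{uv}>|S|/5$ for every $v\in S$.

\begin{lemma}\label{lem:cohesive}
An inclusion-minimal nonempty closed set $S\subseteq R$ with $\Psi_\eps(S)\ge0$ is cohesive.
\end{lemma}
\begin{proof}
A single supernode is cohesive, so let $X\subsetneq S$ be a supernode. Comparing the contributions of each pair gives
\[
\Psi_\eps(S)-\Psi_\eps(X)-\Psi_\eps(S\setminus X)=\sum_{v\in X,\;u\in S\setminus X}q_{uv},
\qquad q_e=w_e+t_e+2\eps(2y_e-1).
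\]
The left-hand side is positive by minimality. We claim that $q_e\le5y_e-1$. By the definition of $t_e$,
\[
q_e\le\frac{2w_e}{2-y_e}+2\eps(2y_e-1).
\]
If $y_e\le\frac15$, then $w_e=-1$ and $q_e\le-1$. If $\frac15\le y_e\le\frac12$, then $w_e\le0$ and $q_e\le0$. If $y_e\ge\frac12$, then $2/(2-y_e)\le1+y_e$ and $\eps\le1$ give $q_e\le(1+y_e)+2(2y_e-1)=5y_e-1$. The claim follows.

All nodes of $X$ have the same $y$-values. So each $v\in X$ has average $y$-value above $\frac15$ to $S\setminus X$, and it has $y$-value $1$ to every node of $X$.
\end{proof}

Let $m_v=\sum_{u\in R}y_{uv}\in[1,n]$ be the fractional size of the cluster of $v$. The next lemma localizes all cohesive sets, with constants that do not depend on $\eps$.

\begin{lemma}\label{lem:local}
One can list in polynomial time $O(n^7)$ pairs $(U,Z)$ of closed sets, each with $Z\subseteq U\subseteq R$ and $\sum_{v\in U}1/m_v\le375$, with the following property. For every cohesive $S$, some listed pair satisfies
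\[
S\subseteq U\qquad\text{and}\qquad m(S\sd Z)\le6D(S).
\]
\end{lemma}
\begin{proof}
For $c\in R$, let $U_c=\{v\in R: y_{cv}>\frac1{75},\ m_v\ge m_c\}$. This set is closed and has at most $75m_c$ nodes, so $\sum_{v\in U_c}1/m_v\le75$. We let $U$ range over all unions of at most five sets $U_c$. For each $U$, each $p\in R$ and each $k\in\{1,\dots,n\}$, we list $U$ together with
\[
Z=\{v\in U: y_{pv}\ge\tfrac12,\ m_v\le2k\}.
\]

Let $S$ be cohesive. Scan its nodes in nondecreasing order of $m_v$, and declare $v$ a center if $y_{cv}\le\frac1{75}$ for all earlier centers $c$. The sets $U_c$ of the centers cover $S$. Suppose that there were six centers $v_1,\dots,v_6$. Averaging~\eqref{eq:star} over $u\in S$ would give a left-hand side greater than $\frac65$ and a right-hand side at most $1+\frac{15}{75}=\frac65$. So there are at most five centers, and $S$ lies in a listed $U$.

For $v\in S$, put $D_v=\sum_{u\in S}x_{uv}+\sum_{u\in R\setminus S}y_{uv}$, so that $\sum_{v\in S}D_v=D(S)$. Take $k=|S|$ and a node $p\in S$ with $D_p\le D(S)/k$. We split $S\sd Z$ into two groups.
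\begin{itemize}
\item A node $v\in S\sd Z$ with $m_v\le2k$ either lies in $S$ and has $x_{pv}>\frac12$, or lies outside $S$ and has $y_{pv}\ge\frac12$. There are at most $2D_p$ such nodes. Their total $m$-value is at most $4kD_p\le4D(S)$.
\item A node $v\in S\sd Z$ with $m_v>2k$ lies in $S$, and $D_v\ge m_v-k\ge m_v/2$. The total $m$-value of these nodes is at most $2D(S)$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:one}
In time $2^{O(1/\eps^2)}n^{O(1)}$, one can find either a nonempty closed $S\subseteq R$ with $\Psi(S)\ge0$ or a refutation of $y$.
\end{lemma}
\begin{proof}
We can write
\[
\Psi(S)=\sum_{e\subseteq S}(w_e+t_e)-\sum_{v\in S}\ \sum_{u\in R\setminus\{v\}}t_{uv}.
\]
On subsets of any listed $U$, this has the form required in Lemma~\ref{lem:quad}, with $Q_{uv}=(w_{uv}+t_{uv})/2$ and zero diagonal. For each listed pair $(U,Z)$, we apply that lemma with $\delta=\eps/12$ and obtain $S'$. If $Z$ or $S'$ is nonempty and has $\Psi\ge0$, we return it.

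Suppose that some nonempty closed $S\subseteq R$ has $\Psi_\eps(S)\ge0$, and choose it minimal. By Lemma~\ref{lem:cohesive} it is cohesive, so Lemma~\ref{lem:local} provides a pair $(U,Z)$ for it. If $S=Z$, the search succeeds. Otherwise $6D(S)\ge m(S\sd Z)>0$, and
\[
\Psi(S')\ge\Psi(S)-\tfrac{\eps}{12}\cdot6D(S)\ge\tfrac\eps2D(S)>0.
\]
As $\Psi(\emptyset)=0$, the set $S'$ is nonempty, and the search again succeeds.

So if the search fails, then $\Psi_\eps(S)<0$ for all nonempty closed $S\subseteq R$. Consider the affine function
\[
\Lambda(z)=\sum_{e\subseteq R}\Bigl[z_e(w_e-t_e-2\eps x_e)-2(1-z_e)(t_e+\eps y_e)\Bigr].
\]
For a feasible $\XC$, a pair that is kept together meets one cluster, and a separated pair meets two. Hence $\Lambda(\chi^\XC)=\sum_{C\in\XC}\Psi_\eps(C\cap R)<0$. On the other hand, the choice of $t_e$ gives
\[
\Lambda(y)=\sum_{e\subseteq R}\bigl[y_ew_e-(2-y_e)t_e-4\eps x_ey_e\bigr]=0.
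\]
The linear part of $\Lambda$ is therefore a refutation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Start with $R=V$, and repeatedly remove the set found by Lemma~\ref{lem:one}. Unless $y$ is refuted, this partitions $V$ into closed sets. Each target $t_e$ is subtracted exactly once, in the first step that removes an endpoint of $e$. So the partition has weight at least $\sum_et_e$. Lemma~\ref{lem:repair} turns it into a feasible $\XC$ with
\[
W(\XC)\ge\sum_et_e\ge\sum_ew_eP(y_e)-4\eps\,\lp(y),
\]
where we used $x_ey_e\le\lp_e$. Plus edges have weight at most $1$ and minus edges have weight $-1$. Since $c^{(1)}_e=0$ on $F$, it follows that
\[
\cost(\XC)\le|E^+\setminus F|-W(\XC)\le\sum_ec^{(1)}_e+4\eps\,\lp(y).\qedhere
\]
\end{proof}

\section{The Second Rounding}\label{sec:second}

We again fix an admissible $y$. The construction in this section uses only $y$ and the oracle. The labels enter when we bound the cost.

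\subsection{Forming Atoms}

A pair $e$ is \emph{short} if $x_e\le\frac1{40}$. The first step is deterministic pivoting, with the counting argument of~\cite{ACN,vZW}.

\begin{lemma}\label{lem:atoms}
In polynomial time, one can partition $V$ into closed sets, called \emph{atoms}, of $x$-diameter at most $\frac1{20}$. The number of short pairs between atoms is at most twice the number of non-short pairs inside atoms.
\end{lemma}
\begin{proof}
Let $R$ be the set of remaining nodes. For $u\in R$, the ball $B_u=\{v\in R:x_{uv}\le\frac1{40}\}$ is closed and has diameter at most $\frac1{20}$. Let $\mathrm{out}(u)$ count the short pairs between $B_u$ and $R\setminus B_u$, and let $\mathrm{in}(u)$ count the non-short pairs inside $B_u$.

A triple of $R$ with exactly two short pairs forms a path. It contributes one to $\mathrm{in}$ at its middle node and one to $\mathrm{out}$ at each end. There are no other contributions, so $\sum_u\mathrm{out}(u)=2\sum_u\mathrm{in}(u)$. Choose $u$ with $\mathrm{out}(u)\le2\,\mathrm{in}(u)$, make $B_u$ an atom, and continue with $R\setminus B_u$.
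\end{proof}

A pair $e$ with endpoints in \emph{different} atoms is \emph{far} if $y_e<\frac1{20}$, and \emph{near} otherwise. A near pair is \emph{heavy} if $y_e\ge\frac12-\gamma$. All hostile pairs are far. We use two facts.
\begin{enumerate}
\item[(F1)] If one pair between two atoms has $y_e\ge\frac3{20}$, then all pairs between them are near. This follows from the triangle inequality and the diameter bound.
\item[(F2)] If $uv_1,uv_2,uv_3$ are heavy, then $y_{v_iv_j}\ge\frac3{20}$ for some $i\ne j$. Indeed, by~\eqref{eq:star} these three values have average at least $\frac16-\gamma$.
\end{enumerate}

\subsection{Gaining on Heavy Pairs}

For closed sets $S\subseteq R$, define
\begin{align*}
\gain_R(S)={}&\#\{\text{near pairs in }S\}-\#\{\text{far pairs in }S\}\\
&-\#\{\text{pairs between $S$ and $R\setminus S$ that lie in one atom}\}.
\end{align*}
For $v\in R$, let $d_v$ be the number of heavy pairs within $R$ that contain $v$.

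\begin{lemma}\label{lem:gain}
Let $R$ be nonempty and closed. In polynomial time and with at most one oracle call, one can find either a refutation of $y$ or a nonempty closed independent set $S\subseteq R$ with
\[
\gain_R(S)\ge\kappa\sum_{v\in S}d_v .
\]
\end{lemma}
\begin{proof}
Restrict all atoms to $R$, and let $A_v$ be the restricted atom containing $v$. Choose $u\in R$ maximizing $5|A_u|+d_u$, and put $a=|A_u|$ and $d=d_u$. Then
\begin{equation}\label{eq:max}
d_v\le5a+d\ \text{ and }\ |A_v|\le a+\tfrac d5\quad(v\in R),
\qquad d_v\le d\quad(v\in A_u).
\end{equation}
If $d=0$, we return $A_u$, for which both sides of the required inequality vanish. So let $d>0$. Set $L=(a+\beta d)/64$, and call an atom \emph{large} if it has at least $L$ nodes.

\medskip\noindent\textbf{Case 1: there are two large atoms $A\ne A'$ such that all pairs between them are near.}
We return $S=A\cup A'$, which is closed and independent. By $5\beta\le1$ and~\eqref{eq:max},
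\[
\gain_R(S)=|A||A'|\ge\frac L2|S|\ge\kappa(5a+d)|S|\ge\kappa\sum_{v\in S}d_v.
\]

\noindent\textbf{Case 2: there are no such atoms.}
Let $N$ be the set of nodes $v\in R$ such that $uv$ is heavy and $A_v$ is not large. This set is closed.

\begin{claim}
$|N|\ge d/2$.
\end{claim}
\begin{proof}
If $A_u$ is large, then by (F1) no heavy neighbor of $u$ lies in a large atom, and so $|N|=d$. Otherwise $63a<\beta d$. By (F2) and (F1), the heavy neighbors of $u$ meet at most two large atoms. By~\eqref{eq:max}, these contain at most $2a+\frac25d\le\frac d2$ nodes.
\end{proof}

We call the oracle on $N$. Suppose that it returns weights $\omega$. In any feasible $\XC$, the cluster of $u$ meets $N$ in a closed independent set. Hence
\[
\sum_{v\in N}\omega_v\chi^\XC_{uv}<(\tfrac12-\gamma)\,\omega(N)\le\sum_{v\in N}\omega_vy_{uv},
\]
which refutes $y$.

Otherwise we obtain an independent set $I\subseteq N$ with $|I|\ge\beta d/2$. We extend it to whole supernodes, which keeps it independent and inside $N$. By (F2), the far pairs in $I$ form no triangle. If some node of $I$ has more than $|I|/4$ far neighbors in $I$, let $J$ be the set of these neighbors; it contains no far pair. If there is no such node, let $J=I$. In both cases $J$ is closed, its size $b$ is at least $\beta d/8$, and each of its nodes has at most $b/4$ far neighbors in $J$.

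We return $S=A_u\cup J$. By (F1), all $ab$ pairs between $A_u$ and $J$ are near. In particular, $S$ is independent. Consider a node $v\in J$, and put $i_v=|A_v\cap J|$. Within $J$, it has at least $\frac34b-i_v$ near neighbors and at most $\frac14b$ far neighbors. It is separated from $|A_v|-i_v$ nodes of its atom. If each pair inside $J$ is shared equally between its endpoints, then $v$ contributes at least
\[
\tfrac12\bigl(\tfrac b2-i_v\bigr)-\bigl(|A_v|-i_v\bigr)\ge\tfrac b4-L
\]
to the gain. The atom $A_u$ is not split. Using $b\ge\beta d/8$, we obtain
\[
\gain_R(S)\ge ab+b\bigl(\tfrac b4-L\bigr)\ge\frac{b\,(63a+\beta d)}{64}.
\]
On the other hand, \eqref{eq:max} gives
\[
\beta\sum_{v\in S}d_v\le\beta ad+\beta b(5a+d)\le8ab+b(a+\beta d)=b\,(9a+\beta d).
\]
So $\gain_R(S)\ge\frac\beta{64}\sum_{v\in S}d_v$, which is more than required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
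Let $\mathcal A$ be the partition into atoms. Start with $R=V$, and repeatedly remove the set found by Lemma~\ref{lem:gain}. Unless $y$ is refuted, we obtain a feasible clustering $\XC$. Let $\Gamma$ be the sum of the gains of all steps. Each heavy pair is counted in some $d_v$ in the first step that removes one of its endpoints. Thus $\Gamma\ge\kappa\cdot\#\{\text{heavy pairs}\}$.

Compare $\XC$ with $\mathcal A$. Separating a pair inside an atom, or joining a far pair, raises the cost by at most one. Joining a near pair lowers the cost by one if it is a plus edge, and raises it by one if it is a minus edge. Therefore
\[
\cost(\XC)\le\cost(\mathcal A)-\Gamma+2\,\#\{\text{near minus edges}\}.
\]
Bounding $\cost(\mathcal A)$ by Lemma~\ref{lem:atoms}, we get
\begin{align*}
\cost(\XC)\le{}&\#\{\text{minus edges inside atoms}\}+2\,\#\{\text{non-short pairs inside atoms}\}\\
&+\#\{\text{non-short plus edges between atoms}\}\\
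&+2\,\#\{\text{near minus edges}\}-\kappa\,\#\{\text{heavy pairs}\}.
\end{align*}
It remains to see that each edge contributes at most $c^{(2)}_e$ to the right-hand side. A short plus edge contributes at most $0$, and any plus edge contributes at most $2$. A plus edge with $x_e>\frac1{20}$ lies between atoms. It contributes $1-\kappa$ if $x_e\le\frac12+\gamma$, and $1$ otherwise. A minus edge contributes at most $3$ if it lies inside an atom, at most $2$ if it is near, and $0$ if it is far. In each of these three cases, the contribution is at most $40y_e$.
\end{proof}

\section{Approximation beyond 2}\label{sec:beyond}

It remains to supply oracles for Theorem~\ref{thm:reduction}. The simplest one returns a single node of $N$, which is valid for $\gamma=2^{-23}/n$. After rescaling $\eps$, this gives the deterministic $(2+\eps)$-approximation mentioned in the introduction.

Our randomized oracles are repeated until each call fails with exponentially small probability. All calls then succeed with high probability. We stop the algorithm if it exceeds its polynomial time bound, and we return the partition into supernodes if nothing was recorded. Thus the output is always feasible.

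\subsection{Bounded Hostile Degree}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
The lower bound was shown in Section~\ref{sec:hard}. For the algorithm, assume $\zeta<1$, and put
\[
\sigma=\frac\zeta7,\qquad \ell=\frac{\ln\ln\Delta}{\ln\Delta},\qquad\theta=2(1-\sigma)\ell.
\]
Choose a rational $\gamma$ with $(1-3\sigma)\ell\le2\gamma\le(1-2\sigma)\ell$. Then $\theta-4\gamma\ge2\sigma\ell$, and $\gamma\le2^{-23}$ for large $\Delta$. We construct a $\gamma$-oracle.

Given $N$, form the graph whose vertices are the supernodes in $N$ and whose edges join hostile supernodes. Its degree is at most $\Delta$. If it has no edge, we return $N$. Otherwise, the minimax theorem, applied to Gram matrices, gives
\[
\min_{(\mathbf v_i)}\ \max_{ij}\ \langle\mathbf v_i,\mathbf v_j\rangle
=\max_{\pi}\ \min_{(\mathbf v_i)}\ \sum_{ij}\pi_{ij}\langle\mathbf v_i,\mathbf v_j\rangle .
\]
Here the $\mathbf v_i$ are unit vectors, $ij$ ranges over the edges, and $\pi$ ranges over probability distributions on the edges. By semidefinite programming, we compute vectors and a rational $\pi$ that are optimal for the respective sides up to an additive $\sigma\ell/2$.

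\medskip\noindent\textbf{Case 1: some edge has $\langle\mathbf v_i,\mathbf v_j\rangle>-1+\theta$.}
Then the value of $\pi$ exceeds $-1+\theta-\sigma\ell>-1+4\gamma$. Give supernode $i$ the weight $\sum_j\pi_{ij}$, spread evenly over its nodes. These weights satisfy $\omega(N)=2$. For a closed independent set $I$, assign one unit vector to its supernodes and the opposite vector to all others. The edges between the two sides have total $\pi$-mass $\omega(I)$. Thus $1-2\omega(I)>-1+4\gamma$, which means $\omega(I)<(\frac12-\gamma)\,\omega(N)$. We return $\omega$.

\medskip\noindent\textbf{Case 2: every edge has $\langle\mathbf v_i,\mathbf v_j\rangle\le-1+\theta$.}
We round as in~\cite{KMS}. Draw a standard Gaussian vector $\mathbf r$, and mark $i$ if
\[
\langle\mathbf r,\mathbf v_i\rangle\ge T:=\sqrt{2(1-\sigma^2)\ln\ln\Delta}.
\]
Let $I$ be the union of the marked supernodes that have no marked neighbor. This set is independent. For an edge $ij$ we have $\|\mathbf v_i+\mathbf v_j\|^2\le2\theta$, so both ends are marked with probability at most
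\[
\Pr\bigl[\langle\mathbf r,\mathbf v_i+\mathbf v_j\rangle\ge2T\bigr]\le e^{-T^2/\theta}=\Delta^{-1-\sigma}.
\]
A given supernode is marked with probability $\Omega(e^{-T^2/2}/T)$. It therefore belongs to $I$ with probability at least
\[
\Omega\!\left(\frac{(\ln\Delta)^{-1+\sigma^2}}{\sqrt{\ln\ln\Delta}}\right)-\Delta^{-\sigma}\ \ge\ 2^{20}\ell\ \ge\ 2\beta
\]
for large $\Delta$. Hence $\mathbb E|I|\ge2\beta|N|$, and $|I|\ge\beta|N|$ holds with probability at least $\beta$. Independent repetitions complete the oracle.

\medskip
Theorem~\ref{thm:reduction} with $\eps=\gamma^2$ now runs in polynomial time for fixed $\Delta$. For large $\Delta$, its factor is
\[
\alpha+4\gamma^2\le2-4\gamma+12\gamma^2\le2-(2-6\sigma)\ell+3\ell^2\le2-(2-\zeta)\ell.\qedhere
\]
\end{proof}

\subsection{General Instances}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Set $\gamma=2^{-23}\eta$, so that $\beta=\eta/8$. Given $N$, run the subroutine on the hostile graph induced by $N$, and let $I$ be the complement in $N$ of the cover it finds. If $|I|\ge\beta|N|$, return $I$. Otherwise return the weights $\omega\equiv1$.

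To justify the second answer, suppose that $N$ contains an independent set of size at least $(\frac12-\gamma)|N|$. Then the computed cover has size at most $(2-\eta)(\frac12+\gamma)|N|$, and so
\[
|I|\ge\bigl(\tfrac\eta2-2\gamma\bigr)|N|\ge\beta|N|.
\]
Hence this is a $\gamma$-oracle. Theorem~\ref{thm:reduction} with $\eps=\gamma/4$ gives the stated running time and the factor $\alpha+\gamma\le2-2\gamma=2-2^{-22}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Karakostas~\cite{Kar} gives a randomized polynomial-time algorithm that approximates Vertex Cover within $2-c_0/\sqrt{\log n}$ on graphs with at most $n$ vertices, for an absolute constant $c_0>0$. Use it in Theorem~\ref{thm:vc} with a rational $\eta=\Theta(1/\sqrt{\log n})$. The resulting factor is $2-\Omega(1/\sqrt{\log n})$. The running time is polynomial, because $2^{O(1/\eta^2)}=2^{O(\log n)}$.
\end{proof}

\appendix
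\section{Quadratic Optimization near a Reference Set}\label{app:quad}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We guess the coordinates of the solution in the few directions where $f$ is noticeably convex. What remains is a concave maximization problem.

\paragraph{Rescaling.}
Put $\sigma=\delta/6$ and $k_0=\lceil750^2/\sigma^2\rceil$. Define
\[
\xi(z)_v=\sqrt{m_v}\,\bigl(z_v-\one_Z(v)\bigr),\qquad B_{uv}=\frac{Q_{uv}}{\sqrt{m_um_v}}.
\]
Then $f(z)-\xi(z)^{\mathsf T}B\,\xi(z)$ is affine in $z$, and $\|\xi(\one_S)\|^2=m(S\sd Z)$. The Frobenius norm of $B$ is at most $2\sum_{v\in U}1/m_v\le750$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $B$ that exceed $\sigma$, with orthonormal eigenvectors $b_1,\dots,b_k$. From $\sum_i\lambda_i^2\le750^2$ we get
\[
k\le k_0\qquad\text{and}\qquad\sum_{i=1}^k\lambda_i\le\sigma k_0.
\]
Let $\pi(z)\in\mathbb R^k$ have coordinates $\sqrt{\lambda_i}\,\langle b_i,\xi(z)\rangle$. For $p\in\mathbb R^k$, set
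\[
f_p(z)=f(z)-\|\pi(z)-p\|^2-\sigma\|\xi(z)\|^2.
\]
Clearly $f_p\le f$. In the variable $\xi$, the quadratic part of $f_p$ has the matrix $B-\sum_i\lambda_ib_ib_i^{\mathsf T}-\sigma I$, which is negative semidefinite. So $f_p$ is concave.

\paragraph{The algorithm.}
For each $\tau\in\{1,\dots,n^2\}$, put $h=\sqrt{\sigma\tau/k_0}$, and try all $p=hj$ with $j\in\mathbb Z^k$ and $\|j\|_1\le k_0$. There are at most $2^k\binom{k+k_0}{k}\le8^{k_0}$ such vectors $j$. For each $p$, maximize $f_p$ up to an additive $\sigma$ over the points $z\in[0,1]^U$ that are constant on supernodes. This is a convex optimization problem and takes polynomial time~\cite{GLS}.

Since $Q$ vanishes inside supernodes, $f$ is affine in the common value of any one supernode. We can therefore round the supernodes to $0$ or $1$, one at a time, without decreasing $f$. We output the set with the largest $f$-value among $Z$ and all the sets obtained in this way.

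\paragraph{The guarantee.}
The claim is immediate for $S=Z$. Otherwise, let $\nu=m(S\sd Z)\in[1,n^2]$ and $\tau=\lceil\nu\rceil\le2\nu$. By the Cauchy--Schwarz inequality,
\[
\|\pi(\one_S)\|_1\le\Bigl(\sum_i\lambda_i\Bigr)^{1/2}\sqrt\nu\le\sqrt{\sigma k_0\tau}=hk_0.
\]
Round each coordinate of $\pi(\one_S)$ toward zero to a multiple of $h$. The result $p$ is one of the vectors tried, and $\|\pi(\one_S)-p\|^2\le kh^2\le\sigma\tau$. The point $z$ computed for this $p$ satisfies
\[
f(z)\ge f_p(z)\ge f_p(\one_S)-\sigma\ge f(\one_S)-\sigma\tau-\sigma\nu-\sigma\ge f(\one_S)-4\sigma\nu.
\]

\paragraph{Precision.}
The permitted loss is $\delta\nu=6\sigma\nu$, so an additive error of $2\sigma$ is still available. It suffices to use the spectral decomposition of a symmetric matrix within distance $(\sigma/n)^{O(1)}$ of $B$, and to round the coefficients of $f_p$ to rationals with similar accuracy. Subtracting a comparably small multiple of $\|z\|^2$ preserves concavity. With polynomially many bits, these changes affect all function values on $[0,1]^U$ by less than $\sigma$.
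\end{proof}

\end{document}
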